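# Game trees with episode context: predictor loss is the worst-case effective branching factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Rosin's PUCB algorithm uses a predictor's arm weights to obtain bandit regret $O\big(\frac{1}{M_*}\sqrt{n\log n}\big)$, where $M_*$ is the weight of the optimal arm. We study the problem that motivated it: search in two-player games. For any finite minimax tree with random leaf payoffs in $[0,1]$, we obtain regret $O(W\sqrt n\log n)$, measured by absolute distance from the minimax value. Here $W$ depends only on the weights along optimal strategies, and equals $1/M_*$ in Rosin's setting.

Now suppose the players alternate for an even number $D$ of moves, and the weights at each position sum to 1. Suppose also that $E[1/M_*]\le B$ at each position, conditionally on the weights and optimal moves at its ancestors. Then $O(B^D)$ leaf evaluations find the winner of a win/loss game with any fixed confidence, however many legal moves there are. In the worst case over such games the base $B$ is exactly optimal: for every $\lambda<B$ there are games on which $\lambda^D$ evaluations give success probability at most $\frac12+o(1)$. If optimal moves are drawn independently from any fixed distribution $P$, the optimal worst-case base lies between $\sum_i\sqrt{P_i}$ and its square. In contrast with one-player search, log loss yields no bound independent of the number of moves.

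**Keywords** Multi-armed bandits · Game-tree search · PUCB · Proof-number search · Effective branching factor

## 1 Introduction

A move predictor examines a position and assigns weights to the legal moves. A search algorithm uses these weights to concentrate its effort, while allowing for the predictor's mistakes. Rosin [19] isolated this problem at a single position, as a multi-armed bandit with episode context. His PUCB algorithm has regret $O\big(\frac1{M_*}\sqrt{n\log n}\big)$, with no explicit dependence on the number of arms $K$. He proposed training predictors to minimize the average of $1/M_*$. Lattimore [14] later characterized, up to constants, the achievable arm-dependent regret bounds.

The intended application is a tree of such decisions, as in UCT [13]. A variant of Rosin's rule became the selection rule of AlphaGo and AlphaZero [22, 23], and Grill et al. [9] interpret that variant as regularized policy optimization at a node. These works leave a basic question open: how much does a predictor of a given quality reduce the cost of searching the whole tree? Finite-sample analyses of bandit tree search, such as [5, 11], do not involve a predictor. Levin tree search [17] has guarantees in terms of a predictor, but only for one player.

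Two players present a difficulty that one player does not. A single good line solves a puzzle, but a winning strategy must answer every reply. Proving a win in a $K$-ary tree of even depth $D$ takes at least $K^{D/2}$ leaves, even with perfect move ordering [12]. Without a predictor, allowing a small error probability does not improve the exponent for binary trees [20, 21]. With a predictor, one can discard unlikely moves, but the resulting errors propagate toward the root. This has been studied for particular forward-pruning models [15, 24]. The predictor will typically be wrong at exponentially many positions inside a winning strategy, and each mistake can create an apparent refutation.

We show that a simple best-first search handles these mistakes, and that Rosin's loss $E[1/M_*]$ takes the place of the branching factor. We also prove a matching worst-case lower bound against all adaptive algorithms. We know of no earlier result that determines the exponential cost of bounded-error two-player search from the quality of a move predictor.

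Our search is a modification of proof-number search [1], which has been combined heuristically with learned predictors [8]. Our cost for a strategy is a weighted certificate size of the kind used in span programs for quantum formula evaluation [10, 18]. The product bound in Lemma 1 is related to the classical bound on query complexity by a product of certificate sizes [3], to balancing methods for priced queries [4], and to Cornelissen's quadratic simulation of weighted decision trees [6]. The lower bound uses a biased version of the Saks–Wigderson distribution [20]. We analyze it with flows in an electrical network, a method developed for random walks and broadcasting on trees [7, 16].

**Goals and outline** Section 2 seeks a bound of Rosin's form, a function of the weights times a function of $n$, that holds on every game tree. It treats win/loss games, regret with noisy payoffs, and move recommendation. Section 3 expresses these bounds in terms of predictor loss and proves the lower bound. Section 4 gives examples, including the comparison with log loss.

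## 2 Game-tree episodes

### 2.1 Definitions

A *game* is a finite tree with root $o$, in which each internal node belongs to Max or to Min. Each leaf $\ell$ has an unknown payoff distribution on $[0,1]$ with mean $\mu_\ell$. The value $\mu_v$ of an internal node is the maximum or minimum of its children's values, according to its owner. Write $\mu_*=\mu_o$. A move from $v$ to a child $c$ is *optimal* if $\mu_c=\mu_v$. In a *win/loss game*, each payoff is deterministically 0 or 1.

A *predictor* assigns a weight $M_c$ to the move leading to each non-root node $c$. At every internal node we require
$$0<M_c\le1,\qquad \sum_c M_c\ge1, \tag{1}$$
where $c$ ranges over the children. This allows both weights that sum to 1 and square roots of probabilities.

In trial $t$, the agent walks from the root to a leaf $\ell_t$, choosing the moves of both players. It sees the weights at the nodes it passes and receives an independent payoff from $\ell_t$. It has no other information about the payoffs. Its regret is
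$$R_n=E\sum_{t=1}^n|\mu_{\ell_t}-\mu_*|.$$
For a single Max node this is ordinary bandit regret. The absolute value prevents the players' errors from cancelling. In particular, the average observed payoff estimates $\mu_*$ with expected error at most $R_n/n+1/(2\sqrt n)$.

A *strategy* $\sigma$ for a player is a subtree containing the root. It contains one child of each of its nodes owned by that player, and all children of each of its nodes owned by the opponent. Define its cost at $v\in\sigma$ by
$$
W_\sigma(v)=\begin{cases}
1 & v\text{ is a leaf},\\
W_\sigma(c)/M_c & \text{the player moves from }v\text{ to }c,\\
\sum_c M_cW_\sigma(c) & \text{the opponent moves at }v.
\end{cases}\tag{2}
$$
The *cost* of $\sigma$ is $W_\sigma(o)$. By (1), all costs are at least 1. When weights sum to 1, the cost is the expected product of $1/M$ over the player's own moves, against an opponent who samples moves from the predictor.

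A strategy is *optimal* if all its chosen moves are optimal. In an optimal Max strategy, every leaf below a node $v$ has mean at least $\mu_v$. For Min the inequality is reversed. Let $W^+$ and $W^-$ be the least costs of optimal strategies for Max and Min, and set
$$W=\max(W^+,W^-).$$
For a bandit with weights summing to 1, $W=1/M_*$. All logarithms are natural.

### 2.2 Search policy PPS

Figure 1 gives the policy PPS ("Predictor + Proof Search"). It reads leaf labels, with $+$ favoring Max and $-$ favoring Min. In a win/loss game, the label is $+$ when the payoff is 1.

> Each node has two numbers $p(v)$ and $q(v)$.
>
> - Unvisited node: $p=q=1$.
> - Visited leaf: $(p,q)=(1,\infty)$ for label $+$, and $(\infty,1)$ for label $-$.
> - Visited Max node: $p(v)=\min_c p(c)/M_c$ and $q(v)=\sum_cM_c\,q(c)$.
> - Visited Min node: $p(v)=\sum_cM_c\,p(c)$ and $q(v)=\min_c q(c)/M_c$.
>
> **One step.** Descend from the root. At a Max node choose a child minimizing $p(c)/M_c$. At a Min node choose a child minimizing $q(c)/M_c$. Read the label of the leaf reached, mark the path visited, and update its numbers from the bottom up.
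>
> Halt if a root number is infinite. At any time, name Max as the winner if $p(o)<q(o)$, and Min otherwise.

**Fig. 1** Search policy PPS

PPS differs from proof-number search in two ways. It uses weights, and a proved leaf keeps the number 1 instead of dropping to 0. The second change makes all numbers nondecreasing. A step examines only one path and the children of its nodes.

**Theorem 1** *In a win/loss game, suppose the winner has a winning strategy of cost at most $w$. Then PPS names the winner correctly after any number $n\ge w^2$ of steps, and also if it halts earlier. It does not need to know $w$.*

**Outline of proof** The winner's number never exceeds the cost of a winning strategy. The product of the two numbers is at least the number of steps. So the loser's number must eventually be the larger.

The following lemma allows labels to be assigned arbitrarily as they are read, so that we can reuse it with noisy payoffs.

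**Lemma 1** *PPS has the following properties.*

*(a) All numbers are at least 1 and nondecreasing, and every step reads a new leaf.*

*(b) Let $\sigma$ be a Max strategy and $v\in\sigma$. If no leaf of $\sigma$ below $v$ has been labeled $-$, then $p(v)\le W_\sigma(v)$. The same holds for Min, with $+$ and $q$.*

*(c) At the start of step $N$, we have $N\le p(o)q(o)$.*

*Proof of Lemma 1* (a) By (1), the recursions preserve the lower bound 1. So a node's first visit cannot decrease its numbers. After that visit, they are nondecreasing functions of its children's numbers.

If both numbers of a node are finite, both numbers of the selected child are finite. A visited leaf has an infinite number, so it is never selected.

(b) At unvisited nodes use $W_\sigma(v)\ge1$. At visited nodes compare Fig. 1 with (2), by induction from the leaves.

(c) We prove the following by induction on the height of $v$. Whenever a step passes through $v$,
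$$N(v)\le p(v)q(v),$$
where $N(v)$ counts the steps through $v$ including the current one, and the numbers are taken at the start of the current step.

If $v$ is unvisited, both sides are 1. By (a), this covers the leaves.

Let $v$ be a visited Max node, and let $c$ be a child with $N(c)>0$. Consider the most recent step through $c$, possibly the current one, and use primes for the numbers at its start. The selection rule and monotonicity give
$$\frac{p'(c)}{M_c}=\min_{e}\frac{p'(e)}{M_e}\le\min_e\frac{p(e)}{M_e}=p(v),$$
where $e$ ranges over the children of $v$. By induction,
$$N(c)\le p'(c)q'(c)\le p(v)\,M_c\,q(c).$$
Summing over $c$ gives $N(v)\le p(v)q(v)$. Min nodes are symmetric. □

*Proof of Theorem 1* By symmetry, suppose Max wins. Lemma 1(b) gives $p(o)\le w$ throughout. If PPS has halted, then $q(o)=\infty$. Otherwise apply Lemma 1(c) to step $n+1$ to get
$$q(o)\ge (n+1)/w>w\ge p(o).\qquad\square$$

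### 2.3 Regret with noisy payoffs

For general payoffs, we label leaves by comparing their means with a threshold. A threshold very close to $\mu_*$ could give both optimal strategies an unfavorable label. We therefore run two searches with separated thresholds and stop when either finishes. Figure 2 gives the policy.

> Set $m=\sqrt n/(21\log n)$, $\Delta_k=(5/6)^k$, $w_k=m\Delta_k$, and $I_0=[0,1]$. For $k=0,1,\dots$, while $w_k\ge1$, run the following stage on $I_k=[l_k,l_k+\Delta_k]$.
>
> 1. Start two fresh copies of PPS, with thresholds $l_k+\Delta_k/3$ and $l_k+2\Delta_k/3$. Alternate their steps until a root number of either copy exceeds $w_k$.
> 2. To label a leaf for threshold $\tau$, take fresh samples from it. After $s$ samples, let $\bar x$ be their average and $r=\sqrt{2\log(n)/s}$. Stop when $|\bar x-\tau|\ge2r$ or $r\le\Delta_k/6$. Return $+$ if $\bar x\ge\tau$, and $-$ otherwise.
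> 3. If either copy ends with $q(o)>w_k$, remove the lowest sixth of $I_k$. Otherwise remove the highest sixth. Call the remaining closed interval $I_{k+1}$.
>
> Let $y$ be the midpoint of the final interval. Among all labelings performed, choose one whose final $\bar x$ and $r$ minimize $|\bar x-y|+r$. Use its leaf in all remaining trials. If no stage was run, use any leaf.

**Fig. 2** Noisy PPS for an episode of $n$ trials

**Theorem 2** *For every game, all weights satisfying (1), and every $n\ge2$, Noisy PPS has regret*
$$R_n\le200\,W\sqrt n\log n.$$
*It does not need to know $W$. If $n$ is also unknown, restarting with horizons $2,4,8,\dots$ gives regret $O(W\sqrt n\log n)$.*

**Outline of proof** Stages with $w_k\ge W$ keep $\mu_*$ in the interval. Later stages may lose it, but by then the interval has width below $W/m$. In every stage, one search has a root number bounded by $W$. This makes the regret linear in $W$.

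*Proof of Theorem 2* **Number of trials.** Stages are run only if $m\ge1$, in which case $\log n\ge1$. There are at most $1+\log(m)/\log(6/5)\le3\log n$ stages. By Lemma 1(c), stage $k$ has at most $2w_k^2$ labelings. Each uses
$$s\le\lceil72\log(n)/\Delta_k^2\rceil\le73\log(n)/\Delta_k^2 \tag{3}$$
samples. The total is at most $438m^2\log^2n\le n$, so the policy is well defined.

If $W>m$, the theorem follows from $R_n\le n\le nW/m$. Assume from now on that $W\le m$.

**Accuracy of labels.** There are at most $n$ labelings, each with at most $n$ samples. By Hoeffding's inequality, with probability at least $1-2/n^2$ we have $|\bar x-\mu_\ell|<r$ throughout all of them. Failure contributes at most 1 to the regret. We work on the success event. Then
$$\text{label }+\ \Rightarrow\ \mu_\ell>\tau-\Delta_k/6,\qquad \text{label }-\ \Rightarrow\ \mu_\ell<\tau+\Delta_k/6. \tag{4}$$

Put $g=\max(\Delta_k/6,|\mu_\ell-\tau|)$. A labeling must stop once $r\le g/3$, and either stopping condition implies $r\le g$. Hence, when it stops,
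$$s\le19\log(n)/g^2,\qquad r\le g. \tag{5}$$

**Number of labelings.** Fix optimal strategies of costs $W^+$ and $W^-$. If $\mu_*\ge l_k+\Delta_k/2$, then by (4) the search with the lower threshold never labels a leaf of Max's strategy $-$. That search has $p(o)\le W$ throughout. Otherwise, the search with the upper threshold has $q(o)\le W$ throughout.

By Lemma 1(c), one search therefore makes at most $w_k\min(w_k,W)$ steps. The other makes at most one more. So the number of labelings in stage $k$ is at most
$$3w_k\min(w_k,W). \tag{6}$$

**The intervals.** Let $j$ be the last stage with $w_j\ge W$. Then $\Delta_{j+1}<W/m$.

Suppose $k\le j$ and $\mu_*\in I_k$. If a search ends with $q(o)>w_k$, Lemma 1(b) shows that it gave label $+$ to some leaf $\ell$ of Min's strategy. Thus
$$l_k+\Delta_k/6<\mu_\ell\le\mu_*.$$
Otherwise a search ends with $p(o)>w_k$, and it labeled a leaf with
$$\mu_*\le\mu_\ell<l_k+5\Delta_k/6.$$
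In both cases $\mu_*\in I_{k+1}$, and the stage labeled a leaf whose mean is in $I_k$.

By induction, $\mu_*\in I_{j+1}$. Since the intervals are nested, the thresholds of every stage $k$ satisfy
$$|\tau-\mu_*|\le\max(w_k,W)/m. \tag{7}$$

**Regret during the stages.** By (3), (5) and (7), one labeling in stage $k$ incurs regret at most
$$sg+s|\tau-\mu_*|\le\frac{114\,m\log n}{w_k}+\frac{73\,m\log(n)\max(w_k,W)}{w_k^2}\le\frac{187\,m\log(n)\max(w_k,W)}{w_k^2}.$$
Multiplying by (6) gives $561\,mW\log n$ per stage. The sum over stages is at most $81W\sqrt n\log n$.

**Regret after the stages.** Stage $j$ labeled a leaf with mean in $I_j$. By (5), that labeling ended with $r\le\Delta_j$. Since $y\in I_j$, its score $|\bar x-y|+r$ is at most $3\Delta_j$.

The chosen leaf therefore has mean within $3\Delta_j$ of $y$, and within $4\Delta_j<4.8W/m$ of $\mu_*$. The remaining trials contribute at most $101W\sqrt n\log n$. Adding the three contributions proves the bound.

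For unknown $n$, regret is nonnegative in each trial, so an interrupted run costs no more than a complete one. The bounds for successive horizons sum geometrically. □

At depth one, Theorem 2 recovers the bound of [19, Theorem 1] up to a factor $O(\sqrt{\log n})$. It also covers the absence of a predictor. If $L_v$ counts the leaves below $v$, then the weights $M_c=\sqrt{L_c/L_v}$ give every strategy cost $\sqrt{L_o}$. The regret is then $O(\sqrt{L_on}\log n)$.

### 2.4 Recommending a move

**Theorem 3** *Suppose Max moves at the root and $\varepsilon,\delta\in(0,1)$. Given bounds $w^+\ge W^+$ and $w^-\ge W^-/\delta$, an agent can use*
$$O\left(\frac{w^+w^-}{\varepsilon^2}\log\frac{2w^+w^-}{\varepsilon\delta}\right)$$
*trials to find, with probability at least $1-2\delta$, a root move $c$ with $\mu_c\ge\mu_*-\varepsilon$.*

*Proof* Run $T=\lceil\log(1/\varepsilon)/\log(6/5)\rceil$ stages of Fig. 2, with two changes. First, replace $w_k$ by $w^+$ as the limit on $p(o)$, and by $w^-$ as the limit on $q(o)$. By Lemma 1(c), there are at most $N=2Tw^+w^-$ labelings. Second, use exactly $\lceil18\Delta_k^{-2}\log(2N/\delta)\rceil$ samples per labeling. Summing over stages gives the stated number of trials.

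With probability at least $1-\delta$, all labels satisfy (4). Assume this event. The interval argument above shows that the final interval, of width at most $\varepsilon$, contains $\mu_*$. If its lower endpoint is 0, every move is acceptable.

Otherwise, consider the last stage $k$ that raised the lower endpoint, and its search with $q(o)>w^-$. If $q(o)$ is finite, recommend child $c$ with probability $M_cq(c)/q(o)$. If it is infinite, recommend a child with $q(c)=\infty$.

Let $\sigma$ be an optimal Min strategy of cost $W^-$. An unacceptable child has
$$\mu_c<\mu_*-\varepsilon\le l_{k+1}\le\tau-\Delta_k/6.$$
By (4), no leaf of $\sigma$ below it has label $+$, so $q(c)\le W_\sigma(c)<\infty$. Unacceptable children thus contribute at most $W^-\le\delta w^-$ to $q(o)$. One of them is recommended with probability at most $\delta$. □

## 3 Predictor loss and the effective branching factor

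In this section Max moves at even depths, Min moves at odd depths, and $D$ is even.

### 3.1 Upper bounds from the loss $1/M_*$

Fix a tree of depth at most $D$, and let its weights and payoff distributions be random. At every internal node $v$, designate an optimal move $J_v$, and write $M_*(v)$ for its weight. Let $\mathcal F_v$ be generated by the weight vectors and designated moves at the proper ancestors of $v$.

We say the predictor has *loss at most $B$* if its weights sum to 1 at each internal node $v$ and
$$E\left[\frac1{M_*(v)}\,\Big|\,\mathcal F_v\right]\le B. \tag{8}$$
No independence between branches is required. The payoffs may depend arbitrarily on the weights and designated moves, provided those moves are optimal.

For example, suppose the $J_v$ are independent with distribution $P$. Set
$$Z=\sum_i\sqrt{P_i}.$$
Rosin's weights $M_i=\sqrt{P_i}/Z$ [19, Theorem 5] have loss $Z^2$. This is the exponential of the Rényi entropy of order $1/2$, which also appears in the theory of guessing [2].

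**Theorem 4** *Suppose the predictor has loss at most $B$, and let $\varepsilon,\delta\in(0,1)$. For any number of legal moves, the following hold, with probabilities and expectations including the draw of the game.*

*(a) In a win/loss game, PPS names the winner with probability at least $1-\delta$ when allowed $n\ge4B^D/\delta^2$ steps.*

*(b) Noisy PPS has regret at most $400\sqrt{B^Dn}\,\log n$ for $n\ge2$.*

*(c) Given $B$, an agent can find a root move within $\varepsilon$ of optimal, with probability at least $1-\delta$, in $O\big(B^D\varepsilon^{-2}\delta^{-3}\log(2B^D/(\varepsilon\delta))\big)$ trials.*

*Proof* Let $\sigma$ be the Max strategy that follows the designated moves. For $v\in\sigma$, let $U_v$ be the product of the weights of Min's moves on the path to $v$, divided by the product of the weights of Max's moves. Set $U_v=0$ outside $\sigma$. Then $U_v$ is $\mathcal F_v$-measurable, and $W_\sigma(o)=\sum_\ell U_\ell$.

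At a Min node, $\sum_cU_c=U_v$. At a Max node, (8) gives $E\sum_cU_c\le B\,EU_v$. There are at most $D/2$ Max levels and $B\ge1$, so $EW^+\le B^{D/2}$. Likewise $EW^-\le B^{D/2}$. Hence $EW\le2B^{D/2}$.

By Theorem 1, PPS errs only if $W>\sqrt n$, so Markov's inequality gives (a). Averaging Theorem 2 gives (b).

For (c), apply Theorem 3 with $\delta/4$ in place of $\delta$, and with $w^+=4B^{D/2}/\delta$ and $w^-=16B^{D/2}/\delta^2$. Each of its two hypotheses on costs fails with probability at most $\delta/4$. □

### 3.2 A lower bound for every distribution of optimal moves

Fix a distribution $P$ on $K\ge2$ moves, with all $P_i>0$. Define
$$S(t)=\sum_iP_i^t,\qquad \beta(P)=\min_{0\le t\le1/2}\big(S(t)S(1-t)\big)^{1/(2-2t)}. \tag{9}$$

For $0<\varepsilon\le1/2$, we construct a random game $G(P,D,\varepsilon)$ on the complete $K$-ary tree of depth $D$. Write nodes as sequences of moves, and draw the $J_v$ independently from $P$. Each node receives a status, *won* or *lost*, from the viewpoint of the player to move:

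- The root's status is an independent fair coin.
- The child $vJ_v$ has the status opposite to that of $v$. All other children are won.
- A leaf has Bernoulli payoffs with mean $\frac12+\varepsilon$ if won and $\frac12-\varepsilon$ if lost.

A won node has exactly one lost child, and a lost node has none. So the statuses agree with minimax play, and every $J_v$ is optimal. The predictor gives weights $\sqrt{P_i}/Z$ at every node. The agent may know $P$, $D$ and $\varepsilon$. The case $\varepsilon=1/2$ is a win/loss game.

**Theorem 5** *Fix $P$ as above and $1\le\lambda<\beta(P)$.*

*(a) An agent using at most $\lambda^D/\varepsilon^2$ trials in $G(P,D,\varepsilon)$ identifies the root's status with probability at most $\frac12+o(1)$ as $D\to\infty$. This holds uniformly over agents and over $\varepsilon\in(0,\frac12]$.*

*(b) For all sufficiently large $D$ and every $n$, there is an $\varepsilon$ for which every agent has expected regret at least $\frac13\min\big(n,\sqrt{\lambda^Dn}\big)$ in $G(P,D,\varepsilon)$.*

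**Outline of proof** Suppose the root is lost.

- The likelihood ratio in favor of the truth is the effective resistance of a network on Min's winning strategy. So it is bounded by the energy of any unit flow (Lemma 3).
- We construct a flow of strength about 1 and expected energy at most $1+o(1)$, spread over many more than $\lambda^D$ leaves. Lemma 2 supplies the lines of play that carry it.
- Removing the leaves that the agent sampled heavily removes almost none of the flow. So the likelihood ratio stays near 1.

**Notation** For a move sequence $u=(i_1,j_1,\dots,i_k,j_k)$, put
$$x(u)=\prod_aP_{i_a},\qquad y(u)=\prod_aP_{j_a},\qquad r(u)=\frac{y(u)}{x(u)},\qquad j(u)=j_k.$$

Let $\Gamma$ consist of the even-depth nodes reachable when Min follows the designated moves. We view $\Gamma$ as a $K$-ary tree with generations $\Gamma_0,\dots,\Gamma_d$, where $d=D/2$. Index its nodes by Max's moves. With this indexing, $x(u)$ is deterministic and the marks $j(u)$ are independent with distribution $P$. If the root is lost, every node of $\Gamma$ is lost.

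A *flow* is a nonnegative function $\theta$ on $\Gamma$ whose value at each internal node is the sum of its values at the children.

**Lemma 2** *There are an integer $h\ge1$ and a set $\mathcal T$ of move sequences of length $2h$, on which $x$ and $y$ take constant values $x_0$ and $y_0$, such that*
$$|\mathcal T|x_0>1,\qquad|\mathcal T|y_0>\lambda^{2h}.$$

*Proof of Lemma 2* For $t\in[0,\frac12]$, define
$$Q_i=\frac{P_i^t}{S(t)},\qquad Q'_i=\frac{P_i^{1-t}}{S(1-t)},\qquad\phi(t)=\log\big(S(t)S(1-t)\big).$$
With $H$ denoting Shannon entropy, direct substitution gives
$$F_1(t):=H(Q)+H(Q')+\sum_iQ_i\log P_i=\phi(t)+(1-t)\phi'(t),$$
$$F_2(t):=H(Q)+H(Q')+\sum_iQ'_i\log P_i=\phi(t)-t\phi'(t).$$

We have $F_1(\frac12)=2\log Z>0$. Let $t_0=\inf\{t\in[0,\frac12]:F_1(t)>0\}$. Either $t_0=0$ or $F_1(t_0)=0$. In both cases,
$$F_2(t_0)=\frac{\phi(t_0)}{1-t_0}\ge2\log\beta(P).$$
By continuity, some $t$ has both $F_1(t)>0$ and $F_2(t)>2\log\lambda$.

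For this $t$, round $hQ$ and $hQ'$ to integer vectors with sum $h$. Let $\mathcal T$ contain all sequences in which Max's moves and Min's moves have these respective counts. By Stirling's formula,
$$|\mathcal T|x_0=e^{hF_1(t)+o(h)},\qquad|\mathcal T|y_0=e^{hF_2(t)+o(h)}.$$
Take $h$ large. □

Now fix a deterministic agent and $\varepsilon<1/2$. Given its final transcript, let $f_v(\text{won})$ and $f_v(\text{lost})$ be the likelihoods of the recorded payoffs below $v$, given the status of $v$. Explicitly, each is a product of Bernoulli probabilities, averaged over the designated moves in that subtree. Both are positive. Set
$$\Lambda_v=\frac{f_v(\text{won})}{f_v(\text{lost})},\qquad\rho_v=\frac1{\Lambda_v}.$$
The agent's choices are determined by earlier payoffs, so $\Lambda_o$ is the likelihood ratio of the entire transcript. For $u=vij\in\Gamma\setminus\{o\}$, define
$$Y_u=\frac1{P_j}\sum_{j'\ne j}P_{j'}\,\rho_{vij'}.$$

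**Lemma 3** *Condition on the root being lost. Then $E[Y_u\mid\Gamma]=1/P_{j(u)}-1$. Moreover, for every transcript and every flow $\theta$,*
$$\theta(o)^2\rho_o\le\sum_{u\in\Gamma\setminus\{o\}}\theta(u)^2r(u)Y_u+\sum_{\ell\in\Gamma_d}\theta(\ell)^2r(\ell)\rho_\ell. \tag{10}$$

*Proof of Lemma 3* Each node $e=vij'$ in the definition of $Y_u$ is won, and its subtree is disjoint from $\Gamma$. Condition on all designated moves outside that subtree. The probability of a transcript is then $g\,f_e(\text{won})$, where $g$ is the likelihood of its payoffs outside the subtree.

Multiplying by $\rho_e$ gives $g\,f_e(\text{lost})$. This is the probability of the transcript in a modified environment, where the subtree is generated from a lost node and all other leaves are unchanged. These probabilities sum to 1. Hence $E[\rho_e\mid\Gamma]=1$, which gives the first claim.

The construction of the game gives
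$$f_v(\text{lost})=\prod_if_{vi}(\text{won}),\qquad f_v(\text{won})=\sum_iP_i\,f_{vi}(\text{lost})\prod_{i'\ne i}f_{vi'}(\text{won}).$$
Therefore $\Lambda_v=\sum_iP_i/\Lambda_{vi}$. In particular, $\Lambda_{vi}=P_j(\rho_u+Y_u)$ for $u=vij\in\Gamma$. Since $r(u)=r(v)P_j/P_i$, we obtain
$$\frac1{r(v)\rho_v}=\sum_u\frac1{r(u)(\rho_u+Y_u)},$$
where $u$ ranges over the children of $v$ in $\Gamma$. By Cauchy–Schwarz,
$$\theta(v)^2r(v)\rho_v\le\sum_u\theta(u)^2r(u)(\rho_u+Y_u).$$
Iterating from the root gives (10). □

*Proof of Theorem 5(a)* It suffices to treat deterministic agents, by conditioning on their randomness. It also suffices to prove a uniform bound for $\varepsilon<1/2$, because a fixed agent's success probability is continuous in $\varepsilon$.

All expectations below are conditional on a lost root. Constants and limits depend only on $P$ and $\lambda$. Put $\kappa=\sum_iP_i^2<1$.

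**The flow.** Take $h$ and $\mathcal T$ from Lemma 2, and set $\nu=|\mathcal T|y_0>\lambda^{2h}\ge1$. Choose $k_0\in[\sqrt d,\sqrt d+h)$ so that $d=k_0+hb$ for an integer $b$.

For $z\in\Gamma_{k_0}$, call a node of $\Gamma$ an *$s$-descendant* of $z$ if it is obtained by appending $s$ words of $\mathcal T$ to $z$. Appending a given word stays in $\Gamma$ with probability $y_0$. So these descendants form a Galton–Watson process with mean offspring $\nu>1$ and at most $K^h$ offspring per node.

Let $G_s$ be the size of generation $s$ divided by $\nu^s$. The usual variance recursion gives
$$EG_s=1,\qquad EG_s^2\le C:=1+\frac{K^{2h}}{\nu(\nu-1)}.$$
The processes for different $z$ are independent of each other and of the marks in generations up to $k_0$.

Give each $b$-descendant of $z$ flow $x(z)\nu^{-b}$, and give all other leaves flow 0. This defines a flow $\theta$ that depends only on $\Gamma$. Each $\theta(z)$ is $x(z)$ times a copy of $G_b$. Thus, for $u\in\Gamma_k$ with $k\le k_0$,
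$$E\theta(u)=x(u),\qquad\operatorname{Var}\theta(u)\le Cx(u)^2\kappa^{k_0-k}. \tag{11}$$
In particular, $\theta(o)\to1$ in probability.

**Energy near the root.** Let $1\le k\le k_0$ and $u\in\Gamma_k$. Independence of the marks gives
$$E\big[y(u)(1/P_{j(u)}-1)\big]=\kappa^{k-1}(1-\kappa).$$
These marks are independent of $\theta(u)$, and $\sum_{u\in\Gamma_k}x(u)=1$. By Lemma 3 and (11),
$$E\sum_{u\in\Gamma_k}\theta(u)^2r(u)Y_u\le(1+C\kappa^{k_0-k})\,\kappa^{k-1}(1-\kappa).$$
The sum over $1\le k\le k_0$ is at most
$$1+Ck_0\kappa^{k_0-1}=1+o(1). \tag{12}$$

**Energy farther down.** Let $A_s$ be the set of all $s$-descendants of nodes in $\Gamma_{k_0}$. An $s$-descendant $v$ of $z$ has $r(v)=r(z)(y_0/x_0)^s$. Its flow is $x(z)\nu^{-s}$ times a copy of $G_{b-s}$, independent of the path to $v$. Each $z$ has $\nu^s$ such descendants in expectation, and $Er(z)=\kappa^{k_0}/x(z)$. Hence
$$E\sum_{v\in A_s}\theta(v)^2r(v)\le C\kappa^{k_0}\left(\frac{y_0}{\nu x_0}\right)^s=C\kappa^{k_0}\big(|\mathcal T|x_0\big)^{-s}. \tag{13}$$

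Every node $u$ below generation $k_0$ with positive flow lies at most $h$ generations below some $v\in A_s$ with $s<b$. There are at most $2K^h$ such $u$ for each $v$. With $P_{\min}=\min_iP_i$, they satisfy
$$\theta(u)\le\theta(v),\qquad r(u)\le r(v)P_{\min}^{-h},\qquad E[Y_u\mid\Gamma]\le P_{\min}^{-1}.$$
Since $|\mathcal T|x_0>1$, the bounds (13) sum geometrically. These nodes therefore contribute $O(\kappa^{k_0})$ to the expectation of the first sum in (10).

**Lightly sampled leaves.** Draw each leaf's payoff sequence in advance. Put $s_0=\lfloor1/(16\varepsilon^2)\rfloor$. For $\ell\in\Gamma_d$, let $\rho_\ell^*$ be the largest lost-to-won likelihood ratio over prefixes of length $0,\dots,s_0$. We claim that
$$E[\rho_\ell^*\mid\Gamma]\le18. \tag{14}$$

This is immediate if $s_0=0$. Otherwise $\varepsilon\le1/4$. Each sample multiplies the ratio by $e^{\alpha\xi}$, where $\xi\in\{-1,1\}$ has mean $2\varepsilon$ and
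$$\alpha=\log\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon.$$
The ratios form a nonnegative submartingale. Hoeffding's lemma gives $Ee^{2\alpha\xi}\le e^{4\alpha\varepsilon+2\alpha^2}\le e^{70\varepsilon^2}$. Doob's $L^2$ inequality then bounds the expectation in (14) by $2e^{35/16}<18$.

Let $\mathcal E$ be the right side of (10) for our flow, with $\rho_\ell^*$ in place of $\rho_\ell$. By (14) and the case $s=b$ of (13), its leaf terms have expectation $O(\kappa^{k_0})$. Together with (12) and the bound for deeper nodes, this gives
$$E\mathcal E\le1+o(1).$$

**Heavily sampled leaves.** At most $16\lambda^D$ leaves are sampled more than $s_0$ times. Set their flow to zero, obtaining a flow $\theta'\le\theta$. Each leaf carried at most $\nu^{-b}$, so
$$\theta(o)-\theta'(o)\le16\lambda^D\nu^{-b}=16\lambda^{2k_0}\left(\lambda^{2h}/\nu\right)^b\to0.$$
Thus $\theta'(o)\to1$ in probability.

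Inequality (10) holds for each transcript separately, so it applies to $\theta'$ even though $\theta'$ depends on the agent's choices. Every leaf carrying $\theta'$ has $\rho_\ell\le\rho^*_\ell$. Therefore
$$\theta'(o)^2\le\mathcal E\Lambda_o.$$

**Conclusion.** Hölder's inequality gives
$$1-o(1)\le E\,\theta'(o)^{2/3}\le(E\mathcal E)^{1/3}\big(E\sqrt{\Lambda_o}\big)^{2/3}.$$
So the Hellinger affinity $E\sqrt{\Lambda_o}$ of the two transcript distributions tends to 1. Their total variation distance is at most $\big(1-(E\sqrt{\Lambda_o})^2\big)^{1/2}$, which tends to 0. This proves (a). □

*Proof of Theorem 5(b)* Take $\varepsilon=\min\big(\frac12,\sqrt{\lambda^D/n}\big)$. Run the agent for $n$ trials and choose one trial uniformly at random. Sample its leaf $\lceil D/\varepsilon^2\rceil$ more times. Declare the root won if the new average exceeds $1/2$.

The chosen leaf's mean differs from $\mu_*$ with probability $R_n/(2\varepsilon n)$, where $R_n$ is averaged over the game. So this test succeeds with probability at least
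$$1-\frac{R_n}{2\varepsilon n}-e^{-2D}.$$
It uses at most $(\lambda^D+D+1)/\varepsilon^2$ trials. Applying (a) with any $\lambda'\in(\lambda,\beta(P))$ gives $R_n\ge(1-o(1))\varepsilon n$, uniformly in $n$. This implies (b). □

### 3.3 Matching the bounds

Consider a family of random win/loss games, indexed by even depth $D$. Its *effective branching factor* is the infimum of those $\lambda\ge1$ for which some agent, given $\lambda^D$ trials, names the winner with probability tending to 1 uniformly over the family.

Let $\lambda(P)$ be this quantity for the family of games on complete $K$-ary trees whose designated optimal moves are independent with distribution $P$, and whose weights are $\sqrt{P_i}/Z$.

**Theorem 6**

*(a) For every $P$ with $P_1\ge P_2\ge\dots\ge P_K>0$ and $K\ge2$,*
$$\max\left(Z,\ Z^{2/(1+2\gamma)}\right)\le\beta(P)\le\lambda(P)\le Z^2,\qquad\text{where }\gamma=\frac{\log(4Z^3)}{\log(1/P_2)}.$$

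*(b) For every $B>1$, the family of alternating win/loss games with predictor loss at most $B$, with no limit on the number of moves, has effective branching factor exactly $B$.*

*Proof* (a) Theorems 4(a) and 5(a) give $\beta(P)\le\lambda(P)\le Z^2$. By Cauchy–Schwarz, $S(t)S(1-t)\ge Z^2$. So the expression minimized in (9) is always at least $Z$, and it is at least $Z^{2/(1+2\gamma)}$ when $t\ge\frac12-\gamma$.

Suppose instead that $t<\frac12-\gamma$. For $i>1$ we have $P_i^t\ge P_2^{-\gamma}\sqrt{P_i}=4Z^3\sqrt{P_i}$. Also $\sum_{i>1}\sqrt{P_i}\ge Z-1$. Hence
$$S(t)\ge Z+(4Z^3-1)(Z-1)=1+4Z^3(Z-1)\ge Z^4.$$
Since $S(1-t)\ge1$, the expression in (9) is then at least $Z^2$.

(b) The upper bound follows from Theorem 4(a). For the lower bound, put $\eta=\sqrt B-1$. For large $m$, consider the distribution on $m+1$ moves
$$P^{(m)}=\left(1-\frac{\eta^2}{m},\ \frac{\eta^2}{m^2},\ \dots,\ \frac{\eta^2}{m^2}\right). \tag{15}$$
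Here $Z=\sqrt{1-\eta^2/m}+\eta\le\sqrt B$, so the loss is at most $B$. As $m\to\infty$, we have $Z^2\to B$ and $\gamma\to0$. By (a), $\beta(P^{(m)})\to B$. For any $\lambda<B$, Theorem 5(a) therefore applies with a sufficiently large fixed $m$. □

The same distributions give a matching statement for regret. By Theorems 4(b) and 5(b), for fixed $B>1$ the minimax regret over games with loss at most $B$ is $\min\big(n,\sqrt{B^Dn}\big)$, up to a factor $e^{o(D)}\log n$. At this precision, a game of depth $D$ is as hard as a bandit with $B^D$ arms.

## 4 Examples

### 4.1 Exponentially decreasing probabilities

One of the distributions simulated in [19] has $P_{i+1}=P_i/2$. Summing the geometric series gives $Z\le1+\sqrt2$ for every $K$, so $\lambda(P)<5.83$. With $K=250$ moves, any search that proves its answer has branching factor at least $\sqrt{250}>15.8$.

### 4.2 A nearly perfect predictor

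Take two moves, with $P=(1-\delta,\delta)$. Then $Z^2=1+2\sqrt{\delta(1-\delta)}$, and $\gamma\to0$ as $\delta\to0$. Theorem 6(a) gives
$$\lambda(P)=1+(2+o(1))\sqrt\delta.$$
Thus, for small error rates, halving the exponent of the search cost requires about four times fewer prediction errors.

### 4.3 Log loss with one player and with two

A predictor that reports the true distribution $P$ has log loss $H(P)$. With one player, this controls the cost of search. Suppose Max makes all the moves, and the designated optimal moves are independent with distribution $P$. Fix $\zeta>0$. By the law of large numbers, the designated line has predicted probability at least $e^{-D(H(P)+\zeta)}$, with probability tending to 1. At most $e^{D(H(P)+\zeta)}$ lines are that probable, and reading them all reveals the value. So the effective branching factor is at most $e^{H(P)}$. This is the principle behind Levin tree search [17].

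With two players, consider (15) for an arbitrarily large fixed $B$. As $m\to\infty$, the top move is optimal with probability tending to 1, and the log loss tends to 0. The one-player branching factor tends to 1, while the two-player branching factor tends to $B$. So neither small log loss nor high top-move accuracy gives a two-player bound independent of the number of moves.

## 5 Discussion

The loss $1/M_*$ was introduced in [19] because it appears in a regret bound for one position. Under condition (8), it is also the exact worst-case base of the exponential cost of two-player search. This gives a further reason to train on it. As Rosin showed, it is convex for generalized Bradley–Terry predictors.

The results have limits. Condition (8) must hold at each position given its ancestors, and a small average loss on training data does not imply it. Theorems 1–3 remain valid without it, in terms of the actual strategy costs. PPS generally gives no certificate for its answer, which is what allows it to use fewer than $K^{D/2}$ leaves. If the leaves are heuristic evaluations at a cutoff depth, our guarantees concern the truncated game. We make no claim about the selection rule used by AlphaZero.

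An open question is the exact value of $\lambda(P)$ for each fixed $P$. Theorem 6 determines its logarithm within a factor of 2 in general, and within a factor $1+o(1)$ when $Z$ is bounded and $P_2\to0$. For two equally likely moves, our bounds are $\sqrt2$ and 2, while the known optimum for binary trees without a predictor is $(1+\sqrt{33})/4\approx1.686$ [20, 21]. A complete answer would have to cover both regimes.
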